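# Local q-quadratic convergence of a general Newton method with one matrix product per doubling of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lužanin and Rapajić obtained local $q$-quadratic convergence of the general Newton method by taking a growing number of Schulz iterations at every step. We keep their assumptions: the Jacobian is nonsingular and Lipschitz continuous at the solution, the starting point is close to it, and a rough inverse of the Jacobian is given. We construct an inversion-free variant that converges $q$-quadratically and reaches residual $\varepsilon$ with $K+O(1)$ matrix products in total, where $K=\log_2\log_2(1/\varepsilon)$. For any fixed $\theta\in(0,1]$, the products can have order at most $\theta n+O(1)$. The remaining work consists of $O(K)$ evaluations and $K^{O(1)}$ operations of cost $O(n^2)$. For this amount of remaining work, the number of products is optimal up to $O(\log K)$ in an explicit model of computation, when $n$ is large. Arithmetic is exact. The constants are independent of $n$, but very large.

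*Mathematics Subject Classification.* 65H10, 65Y20.

*Key words and phrases.* Nonlinear system, general Newton method, Schulz iteration, rate of convergence, matrix products.

## 1 Introduction

We are concerned with the equation
$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,$$
near a solution $x^*$. Norms are Euclidean for vectors and spectral for matrices. Put $J_*=F'(x^*)$. The *basic assumptions* are that $F$ is continuously differentiable on a ball $\|x-x^*\|\le r$, and that on this ball
$$\|F'(x)-J_*\|\le L\|x-x^*\|,\qquad \|J_*^{-1}\|\le\beta,\qquad \|J_*\|\le\Gamma .$$

General Newton methods replace the inverse Jacobian by an approximation computed with matrix products. The usual tool is the iteration of Schulz [12],
$$X^{(j+1)}=X^{(j)}\bigl(2I-F'(x)X^{(j)}\bigr),\tag{1}$$
which squares the residual $I-F'(x)X^{(j)}$ at the price of two products. We compare methods by the number of products needed to reach $\|F(x)\|\le\varepsilon$. Throughout,
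$$K=\log_2\log_2(1/\varepsilon),\qquad 0<\varepsilon\le 1/16 .$$

Lužanin and Rapajić [10] prescribed the number of inner iterations.

**Algorithm 1: Modified general Newton method (MGN)** [2001]

Given $x^0$ and $t<1$, repeat for $k=0,1,\dots$

Step 1: take $X^{(0)}$ for which $C=I-F'(x^k)X^{(0)}$ has norm below $t$, and apply (1) $n_k$ times at $x^k$ to obtain $H_k$.

Step 2: set $x^{k+1}=x^k-H_kF(x^k)$.

Their Theorem 3 and its corollaries give local $q$-linear convergence. It is $q$-superlinear if $n_k\to\infty$, and $q$-quadratic if $n_k\approx\ln\|F(x^k)\|/\ln\|C\|$. The last choice leads to a bound of $O(2^K)$ products. Their estimates also permit $n_k$ to be the binary logarithm of this quotient, rounded up, which gives $O(K^2)$.

A better count results when the approximate inverse is carried from one step to the next.

**Algorithm 2: Ulm's method** [1967]

Given $x^0$ and $H_0$, repeat for $k=0,1,\dots$

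Step 1: set $x^{k+1}=x^k-H_kF(x^k)$.

Step 2: set $H_{k+1}=H_k(2I-F'(x^{k+1})H_k)$.

This method converges $r$-quadratically [15, 8, 6], so it needs at most $2K+O(1)$ products.

For the inversion of one fixed matrix the factor 2 has been lowered. The best published constants known to us are those of Sao [11]: 1.58 with an exact formula, and about 1.54 with one found numerically. A single linear system needs only $K+O(1)$ products, because the factors of $\prod_j(I+C^{2^j})$ can be applied to the right-hand side in turn. That device does not form an inverse which could be updated when the Jacobian changes.

We prove that $K+O(1)$ products also suffice for nonlinear systems, with $q$-quadratic convergence from every sufficiently close starting point. The order of these products can be an arbitrarily small fixed fraction of $n$, up to an additive constant.

| Method | Proved local rate | Bound on products | Order of the products |
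|---|---|---|---|
| MGN as in [10] | $q$-quadratic | $O(2^K)$ | $n$ |
| MGN, logarithmic $n_k$ | $q$-quadratic | $O(K^2)$ | $n$ |
| Ulm | $r$-quadratic | $2K+O(1)$ | $n$ |
| Corollary 1 below | $q$-quadratic | $K+O(1)$ | $\theta n+O(1)$ |

Unlike the earlier methods, ours moves blocks within matrices, and it uses $K^{O(1)}$ matrix–vector products. Section 4 shows that with such a budget $K-O(\log K)$ matrix products are necessary in large dimension, in a model that permits products of any order.

## 2 The general Newton method with pipelined inner iterations

An old approximate inverse can serve for several Newton steps if the number of linear refinement steps doubles each time. This idea is known; see Forsgren [7] and, for the reuse of Jacobian information, Brent [1]. With $K^{O(1)}$ refinement steps it covers $O(\log K)$ doublings of accuracy. An overhead of one product for each new Jacobian would then add a term of order $K/\log K$, however efficient the inner method is. We therefore have to take in new Jacobians without interrupting the doubling.

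We do so by block elimination, improving the inverses of all pivots at the same time. Block elimination has been combined with (1) before, for example in [13].

Fix $\theta\in(0,1]$. Let $d$ be the least multiple of 7 with $d\ge7/\theta$, and put
$$Q=d^3/7,\qquad p=\lceil n/Q\rceil,\qquad \lambda=3Q+1 .$$
A *block* is a $p\times p$ matrix. For an $n\times n$ matrix $M$, let $\widehat M=\operatorname{diag}(M,I)$ be its extension to order $Qp$. A product of two $n\times n$ matrices thus reduces to $Q^3$ products of blocks.

The first lemma is an elementary case of the known fact that a large matrix product contains many independent small ones (compare [14]).

**Lemma 1.** *Any $7Q$ products of given pairs of blocks can be read off from one product of matrices of order $d^2p\le\theta n+d^2$.*

**Proof.** Label the pairs $U_{abc},V_{abc}$ with $a,b,c\in\{1,\dots,d\}$. Index block rows and columns by pairs, put
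$$\mathcal U_{(a,b),(b,c)}=U_{abc},\qquad \mathcal V_{(b,c),(c,a)}=V_{abc},$$
and let all other blocks be zero. Only the intermediate index $(b,c)$ contributes to $(\mathcal{UV})_{(a,b),(c,a)}$. Hence this block equals $U_{abc}V_{abc}$. $\square$

We call one such product a *round*. The next lemma raises a residual to the power $2^w-1$ in $w$ rounds. In the same rounds it multiplies the improved inverse by a new matrix $B$. Write $\Sigma_m(R)=I+R+\dots+R^{m-1}$.

**Lemma 2.** *Given blocks $P,R,B$ and an integer $w\ge1$, both $P^+=P\,\Sigma_{2^w-1}(R)$ and $BP^+$ can be computed in $w$ rounds, with at most six block products in each.*

**Proof.** The first round gives $R_1=R^2$ and $Y_1=BP$. Put $S_1=I+R$ and $Z_1=P$. In round $j+1$ compute
$$R_{j+1}=R_jR_j,\qquad S_{j+1}=S_j+S_jR_j,$$
$$Z_{j+1}=Z_1S_j+Z_jR_j,\qquad Y_{j+1}=Y_1S_j+Y_jR_j .$$
All factors are known before this round begins. Since $\Sigma_{2^{j+1}-1}=\Sigma_{2^j}+\Sigma_{2^j-1}R^{2^j}$, induction gives
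$$R_j=R^{2^j},\qquad S_j=\Sigma_{2^j},\qquad Z_j=P\Sigma_{2^j-1},\qquad Y_j=BZ_j .\qquad\square$$

Let $A$ be a matrix of $Q\times Q$ blocks, and let $P=(P_1,\dots,P_Q)$ be a list of blocks. *Approximate elimination* starts from the array $[A\mid I]$ and does the following for $l=1,\dots,Q$:

- record the current $(l,l)$ block as $\mathcal B_l(A,P)$;
- multiply block row $l$ on the left by $P_l$;
- from every other block row $j$, subtract its $(j,l)$ block times the new row $l$.

Let $\mathcal G(A,P)$ be the right half of the final array. The process uses at most $2Q^3$ block products, and $\mathcal B_l$ depends only on $A,P_1,\dots,P_{l-1}$. If $P_l=\mathcal B_l(A,P)^{-1}$ for every $l$, it is Gauss–Jordan elimination, and $\mathcal G(A,P)=A^{-1}$.

Choose integers $4Q^3\le n_1\le n_2\le\cdots$ and define
$$M_i=2^{n_i}-1,\qquad N_i=M_1\cdots M_i,\qquad \eta_i=2^{-N_i}.$$
For $i\le0$ put $N_i=1$ and $\eta_i=1/2$. The sequence $\eta_i$ is nonincreasing, and
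$$\eta_{j-1}^{M_i}\le\eta_j\qquad(i\ge1,\ j\le i).\tag{2}$$

**Algorithm 3: Update number $i\ge1$**

An $n\times n$ matrix $H_0$ is fixed. Initially $P_l^0=B_l^0=B_l^1=I$ and $R_l^0=0$ for $l=1,\dots,Q$; the superscripts are indices. Update $i$ receives an $n\times n$ matrix $J_i$.

Step 1: for every $l$, use Lemma 2 to compute
$$P_l^i=P_l^{i-1}\Sigma_{M_i}(R_l^{i-1}),\qquad R_l^i=I-B_l^iP_l^i .$$

Step 2: compute $A_i=\widehat{J_iH_0}$ and $B_l^{i+1}=\mathcal B_l(A_i,P^{i-1})$ for every $l$. Return $H_i=H_0G_i$, where $G_i$ is the leading $n\times n$ submatrix of $\mathcal G(A_i,P^{i-1})$.

Within one update, neither step uses a result of the other. Step 1 takes $n_i$ rounds with at most $6Q$ block products each. Step 2 has at most $4Q^3\le n_i$ block products, so we perform one of them in each of those rounds. By Lemma 1, *update $i$ costs $n_i$ matrix products of order $d^2p$.*

**Algorithm 4: Pipelined general Newton method (PGN)**

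Let $x^0$, a matrix $X^{(0)}$ and integers $h\ge0$, $\mu\ge2$ be given. Apply (1) $h$ times at $x^0$ to obtain $H_0$, and set $i=0$. For $k=0,1,\dots$, while $F(x^k)\ne0$:

Step 1: as long as $\|F(x^k)\|\le\eta_{i+1}^{\mu}$, increase $i$ by one and perform update $i$ with $J_i=F'(x^k)$.

Step 2: starting from $s=0$, repeat $\nu_i=\mu N_{i+1}/N_{i-\lambda}$ times
$$s\leftarrow s-H_i\bigl(F'(x^k)s+F(x^k)\bigr).$$

Step 3: set $x^{k+1}=x^k+s$.

The method performs no inversion or division. It evaluates $F$ and $F'$ once per outer step, and it requires a rough inverse only at $x^0$.

## 3 Local convergence

We first show that the updates follow the Jacobian with a delay of at most $\lambda$ updates.

**Lemma 3.** *There is $\sigma\in(0,1/4]$, depending only on $Q$, with the following property. If $i\ge0$ and*
$$\|I-J_*H_0\|\le\sigma,\qquad \|(J_j-J_*)J_*^{-1}\|\le\sigma\eta_j\quad(1\le j\le i),$$
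*then $\|I-J_*H_i\|\le\frac12\eta_{i-\lambda}$.*

**Proof.** The maps $\mathcal B_l$ and the blocks of $\mathcal G$ are noncommutative polynomials in the blocks of $A$ and $P$. These polynomials depend only on $Q$. Hence there is $\Lambda=\Lambda(Q)\ge1$ such that
$$\|\mathcal B_l(A,P)-\mathcal B_l(A',P')\|\le\Lambda\max\bigl\{\|A-A'\|,\ \|P_j-P'_j\|\ (j<l)\bigr\}\tag{3}$$
whenever all arguments are within $1/2$ of the identity. We take $\Lambda$ so large that the same estimate holds for $\mathcal G$, with $j\le Q$. Put
$$\kappa_l=\frac{(8\Lambda)^{l-Q}}{16\Lambda}\quad(0\le l\le Q),\qquad \sigma=\frac{\kappa_0}{16(2\Lambda)^{Q}} .$$
Then $\kappa_l\le1/16$ and $\Lambda\kappa_{l-1}=\kappa_l/8$.

Let $A_*=\widehat{J_*H_0}$. Define successively the exact pivots $B_l^*=\mathcal B_l(A_*,P^*)$ and their inverses $P_l^*=(B_l^*)^{-1}$. Compare them, using (3), with the case in which all arguments and all pivots equal $I$. Induction on $l$ shows that the inverses exist and that
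$$\|B_l^*-I\|\le\tfrac12(2\Lambda)^l\sigma,\qquad \|P_l^*-I\|\le(2\Lambda)^l\sigma\le\kappa_0/16 .\tag{4}$$
Thus $\mathcal G(A_*,P^*)=A_*^{-1}$. The hypotheses also give
$$\|A_j-A_*\|\le\sigma(1+\sigma)\eta_j\le\kappa_0\eta_j\qquad(1\le j\le i).\tag{5}$$

Write $u_l^j=\|P_l^j-P_l^*\|$ and $v_l^j=\|B_l^j-B_l^*\|$. We claim that for $0\le j\le i$ and $1\le l\le Q$,
$$u_l^j\le\kappa_l\eta_{j-3l},\qquad v_l^j\le\tfrac18\kappa_l\eta_{j+1-3l},\qquad v_l^{j+1}\le\tfrac18\kappa_l\eta_{j+2-3l}.\tag{6}$$
Together with (4) and (5), these bounds keep all the matrices concerned within $1/2$ of $I$.

For $j=0$, every right-hand side of (6) is at least $\kappa_0/16$, so (6) follows from (4). Suppose that (6) holds for $j-1$. Its third inequality is the second inequality for $j$. By (3) and (5),
$$v_l^{j+1}\le\Lambda\max\bigl\{\kappa_0\eta_j,\ \kappa_{l'}\eta_{j-1-3l'}\ (1\le l'<l)\bigr\}\le\Lambda\kappa_{l-1}\eta_{j+2-3l},$$
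which is the third inequality for $j$.

For the first, abbreviate $B=B_l^{j-1}$, $P=P_l^{j-1}$ and $R=R_l^{j-1}=I-BP$. From $R=(B_l^*-B)P+B_l^*(P_l^*-P)$ we get
$$\|R\|\le2(u_l^{j-1}+v_l^{j-1})\le3\kappa_l\eta_{j-1-3l}.$$
Moreover $P_l^j=P\Sigma_{M_j}(R)=B^{-1}(I-R^{M_j})$, and both $B^{-1}$ and $P_l^*$ have norm at most 2. Using (2) and $M_j\ge3$, we obtain
$$u_l^j\le4v_l^{j-1}+2\|R\|^{M_j}\le\bigl(\tfrac12\kappa_l+54\kappa_l^3\bigr)\eta_{j-3l}\le\kappa_l\eta_{j-3l}.$$
This proves (6).

For $i\ge1$, the estimate for $\mathcal G$ now gives
$$\|G_i-(J_*H_0)^{-1}\|\le\Lambda\kappa_Q\eta_{i-1-3Q}=\eta_{i-\lambda}/16 .$$
Multiplication by $J_*H_0$, whose norm is at most $5/4$, proves the assertion. For $i=0$ it follows from $\sigma\le1/4$. $\square$

We can now prove the main theorem.

**Theorem 1.** *Let the basic assumptions hold, let $0<t<1$, and let $h$ be the least nonnegative integer with $t^{2^h}\le\sigma/4$. There is $\delta>0$, depending only on $\theta,r,L,\beta,\Gamma$, such that if*
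$$\|x^0-x^*\|\le\delta,\qquad \|I-F'(x^0)X^{(0)}\|\le t,$$
*then the following hold for every admissible choice of $\{n_i\}$ and $\mu$.*

*(a) Algorithm 4 either terminates at $x^*$ or converges to it. At every step,*
$$\|x^{k+1}-x^*\|\le\gamma\|x^k-x^*\|^2,\qquad \gamma=\beta(3L+8\Gamma^2).$$

*(b) Stop at the first iterate with $\|F(x^k)\|\le\varepsilon$. Then $k\le\lceil K\rceil$, and the number $i$ of updates performed satisfies $i=0$ or $\mu N_i<2^K$. The run uses at most*
$$2hQ^3+n_1+\dots+n_i$$
*matrix products, each of order at most $\theta n+d^2$. Each outer step uses at most $2\mu\,2^{(\lambda+1)n_{i+1}}$ matrix–vector products.*

**Proof.** Decrease $r$ so that $\beta Lr\le1/2$. For $e=x-x^*$ with $\|e\|\le r$, we have $\|F(x)-J_*e\|\le\frac L2\|e\|^2$. Consequently
$$\frac{\|e\|}{2\beta}\le\|F(x)\|\le2\Gamma\|e\|,\qquad \|F'(x)^{-1}\|\le2\beta,\qquad \|F'(x)e-F(x)\|\le\tfrac32L\|e\|^2.\tag{7}$$
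Put $\Delta(x)=(F'(x)-J_*)J_*^{-1}$ and $\gamma_1=\max\{2,\,8\Gamma\beta^2\gamma\}$. By (7), $\|\Delta(x)\|\le2\beta^2L\|F(x)\|$. We may therefore choose $\delta\le\min\{r,1/\gamma\}$ so that
$$\gamma_1\|F(x)\|\le\tfrac12,\qquad \|\Delta(x)\|\le\sigma\|F(x)\|^{1/2}\qquad\text{for }\|x-x^*\|\le\delta .\tag{8}$$
In particular, $\|F(x)\|\le1/4=\eta_0^2$ on this ball.

The initial Schulz iterations give $\|I-F'(x^0)H_0\|\le\sigma/4$. Since
$$I-J_*H_0=I-F'(x^0)H_0+\Delta(x^0)J_*H_0,$$
the number $\rho=\|I-J_*H_0\|$ satisfies $\rho\le\sigma/4+(\sigma/2)(1+\rho)$. Hence $\rho\le\sigma$.

Write $f_k=\|F(x^k)\|$. Assume inductively that $x^0,\dots,x^k$ lie in the $\delta$-ball and that $f_0\ge\dots\ge f_k>0$. Step 1 ends because $\eta_i\to0$. Each update $j$ made so far was called at a point where $\|F\|\le\eta_j^\mu\le\eta_j^2$. By (8), the hypotheses of Lemma 3 hold. After Step 1 we have
$$\eta_{i+1}^\mu<f_k\le\eta_i^2 .$$
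Lemma 3 and (8) give
$$\|I-F'(x^k)H_i\|\le\|I-J_*H_i\|+\|\Delta(x^k)\|\,\|J_*H_i\|\le\tfrac12\eta_{i-\lambda}+\tfrac54\sigma\eta_i\le\eta_{i-\lambda}.$$
Each repetition in Step 2 multiplies $F'(x^k)s+F(x^k)$ by $I-F'(x^k)H_i$. The final $s$ therefore satisfies
$$\|F'(x^k)s+F(x^k)\|\le\eta_{i-\lambda}^{\nu_i}f_k=\eta_{i+1}^\mu f_k\le f_k^2 .$$

We conclude as for inexact Newton methods [2]. By (7),
$$\|x^{k+1}-x^*\|\le2\beta\bigl(\tfrac32L\|x^k-x^*\|^2+f_k^2\bigr)\le\gamma\|x^k-x^*\|^2 .$$
Thus $x^{k+1}$ lies in the $\delta$-ball, and $f_{k+1}\le\gamma_1f_k^2\le f_k/2$. This completes the induction and proves (a).

It also follows that $\gamma_1f_k\le2^{-2^k}$, so $f_k\le\varepsilon$ for $k\ge K$. If update $i\ge1$ is made before stopping, then $\varepsilon<\eta_i^\mu$, that is, $\mu N_i<2^K$. Computing $H_0$ takes $2hQ^3$ block products, and update $j$ takes $n_j$ rounds. Finally, $\nu_j/\mu$ is a product of at most $\lambda+1$ factors, each at most $M_{j+1}$. Every repetition in Step 2 uses two matrix–vector products. This proves (b). $\square$

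In [10] the norm is arbitrary. If the condition on $X^{(0)}$ holds in another induced norm, equivalence of norms shows that only $h$ needs to be increased. It then depends also on the equivalence constant.

We now make two choices of $\{n_i\}$. Besides matrix products and evaluations, the algorithm uses matrix–vector products, additions, moves of blocks and norm tests. Each costs $O(n^2)$ arithmetic operations for fixed $\theta$.

**Corollary 1.** *Under the hypotheses of Theorem 1, let*
$$n_i=4Q^3+\lceil2\log_2i\rceil,\qquad 2\le\mu\le2^K .$$
*Then the convergence is $q$-quadratic, and residual $\varepsilon$ is reached with at most*
$$K-\log_2\mu+c$$
*matrix products of order at most $\theta n+d^2$, and at most $\mu K^{c}$ other operations, including evaluations. The constant $c$ depends only on $\theta$ and $t$. In particular, $\mu=2$ gives $K+O(1)$ products and $K^{O(1)}$ other operations.*

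**Proof.** We have $\sum_j2^{-n_j}\le\frac14\sum_jj^{-2}<\frac12$. Therefore
$$N_i=2^{n_1+\dots+n_i}\prod_{j\le i}(1-2^{-n_j})\ge2^{n_1+\dots+n_i-1}.$$
Theorem 1(b) gives $n_1+\dots+n_i\le K-\log_2\mu+1$. In particular $i\le K$, and so $2^{n_{i+1}}\le2^{4Q^3+1}(K+1)^2$. The whole run thus has $O(\mu K^{2\lambda+3})$ repetitions in Step 2. Each repetition, round and outer step involves a bounded number of further operations. Since $K\ge2$, constant factors can be absorbed into $K^c$. $\square$

**Corollary 2.** *Under the hypotheses of Theorem 1, let $\mu=2$ and $n_i=w\ge4Q^3$ for all $i$. Then the convergence is $q$-quadratic, and the number of matrix–vector products per outer step is bounded in terms of $w$ and $\theta$ alone. Residual $\varepsilon$ is reached with at most $(1+2^{-w})K+2hQ^3$ matrix products.*

**Proof.** Theorem 1(b) gives $i\log_2(2^w-1)\le K$. For $w\ge3$,
$$\log_2(2^w-1)\ge w-2^{1-w}\ge \frac{w}{1+2^{-w}} .$$
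Hence $iw\le(1+2^{-w})K$. The other assertions are contained in Theorem 1. $\square$

## 4 A lower bound

A *procedure* in dimension $n$ is a finite decision tree of instructions acting on stored matrices, vectors and scalars. Matrices and vectors are separate types and may have any size. The inputs $x^0$ and $X^{(0)}$ and any fixed constants are available at the start, and the output is a stored vector. A *product* multiplies two stored matrices. The *light instructions* are the following:

1. Evaluate $F$ or $F'$ at a stored vector.
2. Multiply a vector by a matrix.
3. Apply a fixed linear map to stored matrices to obtain a matrix, or to stored vectors to obtain a vector.
4. Multiply a matrix or a vector by a stored scalar.
5. Form the inner product of two vectors, or the Frobenius inner product of two matrices.
6. Evaluate an arbitrary function of the stored scalars, and either store the value or use it to select one of two branches.

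Finite runs of Algorithms 1, 2 and 4 fit this model, as do those of Krylov methods with adaptive coefficients. Scalar division is permitted. Data can pass from vectors to matrices only through counted scalars.

Counting degrees is a classical way to limit the efficiency of an iteration [9]. Lower bounds for methods that use only matrix–vector products can be found in [3]. Here the adaptive scalars prevent a direct count of degrees. We remove them by finding a circle of problems on which they are all constant. This use of equivariant topology is borrowed from work on Dvoretzky-type theorems for polynomials; see [5]. We need the following result.

**Theorem 2** (Dold [4]). *If a nontrivial finite group acts freely on the spheres $S^u$ and $S^v$, and there is a continuous equivariant map $S^u\to S^v$, then $u\le v$.*

**Theorem 3.** *Let $m\ge0$ and $T\ge1$ be integers, put $E=2^{m+T}$, and let $n>E^2(E+1)^T$. Consider a procedure with at most $m$ products and $T$ light instructions on each branch, started with $x^0=0$ and $X^{(0)}=I$. For all $t\in(0,1)$ and $a>0$ there is a map*
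$$F(x)=(I-C)x-b,\qquad C\text{ diagonal},\quad\|C\|\le t,\quad\|b\|=a,$$
*for which the output $\hat x$ satisfies $\|F(\hat x)\|\ge a\,(t/8)^{T2^m+1}$.*

**Proof.** Write $C=\operatorname{diag}(\tau)$ with $\tau\in\mathbb R^n$. Along each branch, regard the computed scalars as indeterminates $\xi_1,\dots,\xi_T$. The entries of all stored matrices and vectors are then polynomials in $(\tau,b,\xi)$.

In $\tau$, every matrix has degree at most $2^m$. A light instruction raises the largest degree in $\tau$ of a vector by at most $2^m$. Hence $F(\hat x)$ has degree at most $D=T2^m+1$ in $\tau$.

For the total degree, begin with the bound 1 and note that each instruction at most doubles it. So each inner product has total degree at most $E$. It has the form $\sum_\alpha\xi^\alpha g_\alpha(\tau,b)$, with at most $(E+1)^T$ terms. The tree has fewer than $E$ instruction nodes. List the coefficients of all its inner products as $g_1,\dots,g_W$, where $W=E(E+1)^T$, adding zero polynomials if necessary.

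Let $\mathcal Z=\{z\in\mathbb C^n:\max_j|z_j|=t\}$, which radial projection identifies with $S^{2n-1}$. For $z\in\mathcal Z$, let $b(z)$ be the vector with entries $\max\{|z_j|-t/2,\,0\}$, rescaled to have norm $a$. Put $\tau(z,\varphi)=\operatorname{Re}(e^{\mathrm i\varphi}z)$ and
$$c_{jl}(z)=\frac1{2\pi}\int_0^{2\pi}g_j\bigl(\tau(z,\varphi),b(z)\bigr)e^{-\mathrm il\varphi}\,d\varphi\qquad(1\le j\le W,\ 1\le l\le E).$$
These functions are continuous, and $c_{jl}(\omega z)=\omega^lc_{jl}(z)$ for $|\omega|=1$.

Suppose that they have no common zero. After normalization they define a map $S^{2n-1}\to S^{2WE-1}$. Take a group of roots of unity of prime order greater than $E$. Let it act on the first sphere by multiplication and on the second with the weights $l$. Both actions are free, and the map is equivariant. Since $n>WE$, this contradicts Theorem 2.

Fix a common zero $z$ and put $b=b(z)$. Each $g_j(\tau(z,\varphi),b)$ is a real trigonometric polynomial of degree at most $E$ whose coefficients of positive index vanish. It is therefore constant in $\varphi$. By induction along the run, all computed scalars and all branch decisions are independent of $\varphi$. Thus the components
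$$y_j(\varphi)=\bigl(1-\tau_j(z,\varphi)\bigr)\hat x_j(\varphi)-b_j$$
of the final residual are trigonometric polynomials of degree at most $D$.

If $b_j\ne0$, then $t/2<|z_j|<1$. Write $y_j$ and $\hat x_j$ as Laurent polynomials in $\zeta=e^{\mathrm i(\varphi+\arg z_j)}$, so that $\tau_j=|z_j|(\zeta+\zeta^{-1})/2$. The equation $\tau_j=1$ has a real root $\zeta\in(1,4/t)$, and there $y_j=-b_j$. The Cauchy–Schwarz inequality and Parseval's identity give
$$b_j^2\le(2D+1)(4/t)^{2D}\,\frac1{2\pi}\int_0^{2\pi}y_j^2\,d\varphi\le(8/t)^{2D}\,\frac1{2\pi}\int_0^{2\pi}y_j^2\,d\varphi .$$
Summing over $j$ shows that the mean of $\|F(\hat x)\|^2$ over $\varphi$ is at least $a^2(t/8)^{2D}$. Some value of $\varphi$ gives the required map. $\square$

Together, the two bounds determine the trade-off between products and light instructions up to $O(\log K)$.

**Corollary 3.** *Fix $\theta\in(0,1]$, $t\in(0,1)$, $r,L>0$, $\beta\ge1/(1-t)$ and $\Gamma\ge1+t$. Consider procedures with at most $T$ light instructions that reach residual $\varepsilon$ for all $(F,x^0,X^{(0)})$ satisfying the hypotheses of Theorem 1. Let $m^*$ be the least number of products of such a procedure. There is a constant $c_1$, independent of $n$, $T$ and $\varepsilon$, such that*
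$$K-\log_2T-c_1\le m^*\le K-\log_2T+c_1\log_2K$$
*whenever $\varepsilon$ is sufficiently small, $K^{c_1}\le T\le2^K$, and $n$ is sufficiently large in terms of $\varepsilon$.*

**Proof.** For the upper bound, take $c_1\ge c+1$ and apply Corollary 1 with $\mu=\lfloor T/K^c\rfloor\ge2$. Branches that exceed the stated counts are never reached and can be cut off. Since $\log_2\mu\ge\log_2T-c\log_2K-1$, the bound follows for large enough $c_1$.

For the lower bound we may assume $m^*\le K$, so Theorem 3 applies when $n$ is large in terms of $\varepsilon$. With $a=(1-t)\delta$, its maps satisfy the hypotheses of Theorem 1. Hence
$$T2^{m^*}+1\ge\frac{2^K+\log_2a}{\log_2(8/t)} .$$
Taking logarithms gives the assertion for small $\varepsilon$. $\square$

These results concern complexity in exact arithmetic, uniformly in the dimension. The constants are far too large for Algorithm 4 to be used as written, and we claim no advantage in running time over factorization methods. We have not determined whether $K+O(1)$ products can be attained with a bounded number of matrix–vector products per outer step. Corollary 2 comes within the factor $1+2^{-w}$ of that count.

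## References

[1] R. P. Brent, Some efficient algorithms for solving systems of nonlinear equations, *SIAM J. Numer. Anal.* 10 (1973), 327–344.

[2] R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.* 19 (1982), 400–408.

[3] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

[4] A. Dold, Simple proofs of some Borsuk–Ulam results, *Contemp. Math.* 19 (1983), 65–69.

[5] V. L. Dol'nikov and R. N. Karasev, Dvoretzky type theorems for multivariate polynomials and sections of convex bodies, *Geom. Funct. Anal.* 21 (2011), 301–318.

[6] J. A. Ezquerro and M. A. Hernández, The Ulm method under mild differentiability conditions, *Numer. Math.* 109 (2008), 193–207.

[7] A. Forsgren, *A sufficiently exact inexact Newton step based on reusing matrix information*, Report TRITA-MAT-2009-OS7, Royal Institute of Technology, 2009.

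[8] O. H. Hald, On a Newton–Moser type method, *Numer. Math.* 23 (1975), 411–425.

[9] H. T. Kung, A bound on the multiplicative efficiency of iteration, *J. Comput. System Sci.* 7 (1973), 334–342.

[10] Z. Lužanin and S. Rapajić, Convergence acceleration of a general Newton method for systems of nonlinear equations, *Sci. Math. Jpn.* (2001).

[11] P. Sao, Fast evaluation of truncated Neumann series by low-product radix kernels, arXiv:2602.11843 (2026).

[12] G. Schulz, Iterative Berechnung der reziproken Matrix, *Z. Angew. Math. Mech.* 13 (1933), 57–59.

[13] R. Steffen, *Exascale ready work-optimal matrix inversion*, Diplomarbeit, Karlsruhe Institute of Technology, 2012.

[14] V. Strassen, Relative bilinear complexity and matrix multiplication, *J. Reine Angew. Math.* 375/376 (1987), 406–443.

[15] S. Ulm, On iterative methods with successive approximation of the inverse operator (in Russian), *Izv. Akad. Nauk Est. SSR* 16 (1967), 403–411.
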